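# The Round Complexity of Federated Learning in Heterogeneous Networks with Packet Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), few users transmit in each round and some of their packets are lost. Zheng et al. proved that FedProx converges in this setting for non-convex, $B$-dissimilar losses. Their condition requires more than $2B^2$ resource blocks and a packet error rate below $1/(1+B^2)$ on every link. We remove both requirements and determine the optimal number of rounds for every profile of error rates and every number of resource blocks. It is of order $\Psi L\Delta/\epsilon$, where $\Psi$ is the value of an explicit user selection problem. The upper and lower bounds agree up to an absolute constant under mean-square smoothness, and up to $O(\sqrt{\log B})$ when each local loss is smooth. The upper bound combines variance reduction with a deliberate under-weighting of weak links. The lower bound covers randomized algorithms with adaptive user selection, arbitrary packet contents and any number of local steps.**

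***Index Terms*—Federated learning, packet error rate, user selection, variance reduction, minimax lower bound**

## I. Introduction

In federated learning (FL), a base station (BS) trains a model on data that remain with its users. Over a wireless network, the users differ both in their data and in the quality of their links. A user with a poor link is expensive to hear from, yet ignoring that user may bias the model. The BS must therefore decide how much of its bandwidth each user deserves.

Zheng, Zhu, Hu, Zhang and Schmeink [1] studied this problem for FedProx [2], using the unbiased aggregation of [3]. They obtained an $O(1/T)$ rate for non-convex losses under $B$-dissimilarity. Their guarantee depends on the worst link, and a single weak link makes it void.

One line of research relaxes the assumptions on the data or the links. Dissimilarity bounds are removed for FedProx in [4] and for FedAvg in [5], in both cases over reliable links. Unknown link dynamics are treated in [6], with a rate that depends on a lower bound on all success probabilities. A second line accepts biased aggregation. A bias–variance trade-off for wireless FL is optimized in [7]. Closest to our use of bias, Su et al. [8] show that an adversarial dropout fraction $\delta$ is tolerable when $\sqrt\delta B$ is bounded away from one from below, and they discuss why such a condition is needed. A related breakdown point for Byzantine users appears in [9]. The lower bounds of [8], [9] concern the limiting error. They do not determine the number of rounds that a given network needs.

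A third line concerns sums of $N$ functions with reliable access. SPIDER [10] and PAGE [11] use $O(N+\sqrt N L\Delta/\epsilon)$ gradients. This is optimal under mean-square smoothness [10], [12] and, by a recent result of Peng, Tang and Jia [13], under individual smoothness. These bounds account for neither unequal links nor dissimilarity.

To our knowledge, the joint effect of data weights, error rates, bandwidth and dissimilarity on the optimal rate has not been determined. Our contributions are the following.

- We define a network index $\Psi$ and give an algorithm that needs $O(\Psi L\Delta/\epsilon)$ rounds. Wherever the guarantee of [1] applies, this improves it by a factor of order at least $B^2$.
- We prove a converse for each network separately. It is tight up to a constant under mean-square smoothness, and up to $O(\sqrt{\log B})$ under the individual smoothness assumed in [1]. This holds arbitrarily close to the point where learning becomes impossible.
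- We evaluate $\Psi$ on two families of networks. In one of them, the optimal rate is independent of $N$ although the worst link succeeds with probability $N^{-2}$.

Section II gives the model. Section III states the main theorem and the algorithm. Section IV derives the converse from a user selection game. Section V contains examples, and Section VI concludes. The two longer proofs are in the appendices.

## II. System Description

### A. System Model

A BS and $N$ users with weights $p_k>0$, $\sum_kp_k=1$, minimize
$$f(w)=\sum_{k=1}^Np_kF_k(w),\qquad w^0=0,\qquad f(0)-\inf f\le\Delta .$$
In each round, the BS selects at most $K\ge1$ users and sends them messages over a reliable downlink. Each selected user computes locally and returns one packet. The packet of user $k$ is lost with a known probability $q_k\in[0,1]$. Losses are independent across users and rounds, and independent of the current selection and the packet contents. For a set $G$ of users, we write $p(G)=\sum_{k\in G}p_k$, and similarly for other vectors.

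A point $w$ is *$\epsilon$-stationary* if $\|\nabla f(w)\|^2\le\epsilon$. The first assumption is that of [1], [2].

**Assumption 1.** *(Dissimilarity) At every $w$ that is not $\epsilon$-stationary,*
$$\sum_kp_k\|\nabla F_k(w)\|^2\le B^2\|\nabla f(w)\|^2. \tag{1}$$

**Assumption 2.** *(Smoothness) One of the following holds for all $w,w'$:*

- (ind) $\ \max_k\|\nabla F_k(w)-\nabla F_k(w')\|\le L\|w-w'\|$;
- (ms) $\ \sum_kp_k\|\nabla F_k(w)-\nabla F_k(w')\|^2\le L^2\|w-w'\|^2$.

Condition (ind) is assumed in [1] and implies (ms). Either one makes $f$ $L$-smooth.

An *algorithm* may be randomized, select users adaptively, keep state everywhere and send arbitrary messages. User $k$ accesses $F_k$ through values and gradients at arbitrary points. The number of such queries per round may be any finite number fixed independently of the dimension. The BS announces one model after each round.

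**Definition 1.** *(Round complexity) For $\star\in\{\mathrm{ind},\mathrm{ms}\}$, $T_\star$ is the least $T$ for which some algorithm announces an $\epsilon$-stationary model within $T$ rounds with probability at least $2/3$, on all losses in all dimensions that satisfy Assumption 1 and condition $(\star)$.*

### B. The Existing Guarantee for FedProx

Lemma 1 of [1] gives an expected decrease of $\rho\|\nabla f\|^2$ per round, and hence $O(\Delta/(\rho\epsilon))$ rounds, provided that $\rho>0$. Let $\mu$ be the proximal parameter and $q_{\max}=\max_kq_k$. Dropping negative terms from [1, (10)–(11)] gives
$$\rho\le\frac1\mu\left(1-B\sqrt{\frac2K+\frac{q_{\max}}{1-q_{\max}}}\right)-\frac{LB^2}{2\mu^2}.$$
Thus $\rho>0$ forces
$$K>2B^2,\qquad q_{\max}<\frac1{1+B^2},\qquad \rho\le\frac1{2LB^2}. \tag{2}$$

## III. Problem Formulation and Convergence Analysis

### A. Partial Aggregation under Packet Errors

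Let $\mathcal X=\{x\in[0,1]^N:\sum_kx_k\le K\}$. A *design* consists of selection probabilities $x\in\mathcal X$ and gains $z_k\ge0$, which multiply the delivered packets. The delivery rate and the retained weight of user $k$ are
$$r_k=x_k(1-q_k),\qquad a_k=z_kr_k .$$
Unbiased aggregation means $a_k=p_k$. We require only $a_k\le p_k$, and define the withheld weight and the *margin* by
$$\delta=1-\sum_ka_k,\qquad m=1-B^2\delta .$$
Large gains amplify noise. With $\bar p_k=\max\{p_k,B^{-2}\}$, we measure this effect by
$$\tau_{\rm ms}=\max\Big\{1,\ \max_k\frac{z_k}{\sqrt{\bar p_k}}\Big\},$$
$$\tau_{\rm ind}=\max\Big\{1,\ \max_kz_k,\ \Big(\sum_kz_k^2\min\{1,B^2a_k\}\Big)^{1/2}\Big\}.$$

**Definition 2.** *(Network index)*
$$\Psi_\star=\inf\{\tau_\star/m:\ (x,z)\text{ is a design with }m>0\}, \tag{3}$$
*with $\inf\emptyset=\infty$.*

Since $\bar p_k\min\{1,B^2p_k\}=p_k$, every design satisfies
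$$z_k^2\min\{1,B^2a_k\}\le\tau_{\rm ms}^2\,p_k. \tag{4}$$
In particular, $\Psi_{\rm ind}\le\Psi_{\rm ms}$.

### B. Optimal Round Complexity

**Theorem 1.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $B\ge3$, $\max_kp_k\le1/2$ and $0<\epsilon\le c_0L\Delta/B^4$. Then, for every $K$ and every $q\in[0,1]^N$,*
$$c\,\Psi_{\rm ms}\frac{L\Delta}{\epsilon}\le T_{\rm ms}\le C\,\Psi_{\rm ms}\frac{L\Delta}{\epsilon},$$
$$\frac{c\,\Psi_{\rm ind}}{\sqrt{\log B}}\,\frac{L\Delta}{\epsilon}\le T_{\rm ind}\le C\,\Psi_{\rm ind}\frac{L\Delta}{\epsilon}.$$
*The upper bounds hold for all $B\ge1$ and all weights. The lower bounds hold even if (1) is imposed at every point.*

The upper bounds follow from Lemma 1 below, and the lower bounds from Lemmas 2 and 3.

**Remark 1.** *Under (2), the choice $z_k=2\sqrt{\bar p_k}$, $a_k=p_k$ has $x_k\le1$ and $\sum_kx_k\le B\le K$. Hence $\Psi_{\rm ms}\le2$. Theorem 1 then gives $\Theta(L\Delta/\epsilon)$ rounds, whereas the bound of [1] is at least of order $B^2L\Delta/\epsilon$. In general, $\Psi_\star$ is finite exactly when the users with $q_k=1$ have total weight below $B^{-2}$.*

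**Remark 2.** *For (ms), problem (3) is a linear-fractional program in $(a,\tau)$. For fixed $\tau$, it is optimal to serve the users in decreasing order of $s_k=(1-q_k)\sqrt{\bar p_k}$. Each receives $x_k=\min\{1,p_k/(\tau s_k)\}$ until the budget $K$ is exhausted.*

### C. An Algorithm Attaining the Index

Fix a design with $m>0$, put $\tau=\tau_\star$, and never select users with $a_k=0$. Dependent rounding [14] produces a random set of at most $\lceil\sum_kx_k\rceil\le K$ users. It contains user $k$ with probability $x_k$, and any two users $k\ne l$ with probability at most $x_kx_l$. The BS draws such a set independently in each round. Let $\xi_k^t$ indicate a delivery from user $k$, so that $\mathbb E\xi_k^t=r_k$.

Call user $k$ *heavy* if $a_k\ge1/(24B^2)$, and *light* otherwise. Set
$$\beta_k=r_k\ \ \text{(heavy)},\qquad \beta_k=\min\Big\{1,\frac1{24B^2z_k}\Big\}\ \ \text{(light)}.$$
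Write $g_k^t=\nabla F_k(w^t)$ and $w^{-1}=w^0$.

**Algorithm 1.**

1. For $T_0=\lceil\tau B^4\rceil$ preliminary rounds, the selected users send $g_k^0$. Let $v_k^{-1}$ be the average of $\xi_kg_k^0/r_k$ over these rounds.
2. In round $t=0,1,\dots$, a selected user receives $w^t,w^{t-1},v_k^{t-1}$ and sends the vector $d_k^t$ below. The BS updates every $v_k$:
$$\begin{aligned}
\text{light:}\quad&d_k^t=g_k^t-(1-\beta_k)g_k^{t-1},&&v_k^t=(1-\beta_k)v_k^{t-1}+\xi_k^td_k^t/r_k,\\
\text{heavy:}\quad&d_k^t=g_k^t-g_k^{t-1}-r_k(v_k^{t-1}-g_k^{t-1}),&&v_k^t=v_k^{t-1}+\xi_k^td_k^t/r_k .
\end{aligned}$$
3. The BS ends round $t$ by setting $v^t=\sum_ka_kv_k^t$ and $w^{t+1}=w^t-\eta v^t$, where $\eta=1/(100\tau L)$.

The light recursion is that of STORM [15], and the heavy one follows DASHA-PP [16]. The new ingredients are the choice of $a_k$ and $\beta_k$, and an analysis in which the bias costs only one power of $1/m$.

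**Lemma 1.** *(Convergence) Let Assumption 1 and condition $(\star)$ hold, and let $\sigma$ be the first $t$ for which $w^t$ is $\epsilon$-stationary. For every $T$,*
$$\mathbb E\sum_{t<\min\{T,\sigma\}}\|\nabla f(w^t)\|^2\le\frac\tau m\big(3280L\Delta+96B^2\epsilon\big). \tag{5}$$
*If (1) holds at every iterate, then (5) holds with $\sigma=\infty$ and $\epsilon=0$.*

The proof is in Appendix A. By (5), $\mathbb E\sigma\le(\tau/m)(3280L\Delta/\epsilon+96B^2)$. Take a design with $\tau/m\le2\Psi_\star$, apply Markov's inequality, and add $T_0=O(\tau L\Delta/\epsilon)$. This proves the upper bounds of Theorem 1.

## IV. User Selection as a Game

We let an adversary hide parts of the objective among sets of users, while the BS chooses whom to hear. The value of this game controls both $\Psi_\star$ and $T_\star$.

### A. Tests

A *test* $j$ has a dissimilarity load $Q_j$, a smoothness cost $\Lambda_j$ and a rate $R_j(x)$. Let $\alpha=1/2$ for (ms) and $\alpha=0$ for (ind). Let $C_*\ge2$ be an absolute constant, fixed in Appendix B.

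- A *group test* is a set $G$ with $P=p(G)\in[1/(2B^2),1/2]$. It has
$$Q=1/P,\qquad\Lambda=P^{\alpha-1},\qquad R(x)=\min\{1,r(G)\}.$$
- A *committee test* is used only for (ind). It is a nonempty family of disjoint sets $G_i$ with $P_i=p(G_i)\in[C_*/B^2,1/2]$, such that $\omega_i=P_i^2/\sum_lP_l^2\le1/4$ for all $i$. It has
$$Q=B^2/2,\qquad\Lambda=\Big(\sum_iP_i^2\Big)^{-1/2},\qquad R(x)=\min\Big\{1,\sum_i\omega_ir(G_i)\Big\}.$$

There are finitely many tests, and $1\le\Lambda_j\le2B^2$.

Some set $G_0$ has weight in $[1/3,1/2]$. Indeed, if no single user qualifies, add users until the weight lies in $[1/3,2/3]$, and take that set or its complement. Hence the set $\Theta$ of probability vectors $\theta$ on tests with $\sum_j\theta_jQ_j\le B^2$ is nonempty. Define
$$\Phi=\min_{\theta\in\Theta}\max_{x\in\mathcal X}\sum_j\theta_j\Lambda_jR_j(x). \tag{6}$$

### B. From the Game to a Design

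**Lemma 2.** *If $\Phi>0$, then $\Psi_{\rm ms}\le10/\Phi$ in case (ms), and $\Psi_{\rm ind}\le C\sqrt{\log B}/\Phi$ in case (ind).*

*Proof.* The payoff in (6) is continuous, linear in $\theta$ and concave in $x$, on compact convex sets. By the minimax theorem, some $x$ has payoff at least $\Phi$ against all $\theta\in\Theta$. Fix this $x$. Linear programming duality gives $\lambda\ge0$ such that, with $\zeta=\Phi+\lambda B^2$,
$$\Lambda_jR_j(x)\ge\zeta-\lambda Q_j\quad\text{for all tests }j. \tag{7}$$
Note that $\lambda\le\zeta/B^2$. For a group test, (7) implies
$$P^\alpha r(G)\ge\zeta P-\lambda. \tag{8}$$
Applying (7) to $G_0$ gives $3\ge\zeta-3\lambda\ge2\zeta/3$. Thus $\tau_0=5/\zeta\ge1$. Choose
$$z_k=\min\{\tau_0\bar p_k^{\,\alpha},\ p_k/r_k\},$$
with $p_k/0=\infty$, and let $\mathcal D=\{k:a_k<p_k\}$.

*The margin.* Suppose that $p(\mathcal D)\ge2/B^2$. Then $\mathcal D$ contains a set $G$ that is either a single user of weight $P\ge2/B^2$, or has weight $P\in[2/B^2,4/B^2]$. In both cases $G$ is a test, and $\bar p_k\ge P/4$ on $G$. By (8),
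$$P>a(G)\ge\tfrac{\tau_0}2P^\alpha r(G)\ge\tfrac{\tau_0}{4}\zeta P>P,$$
a contradiction. So $P=p(\mathcal D)<2/B^2$.

If $P<1/(2B^2)$, then $m\ge1/2$. Otherwise $\mathcal D$ is a test, again $\bar p_k\ge P/4$, and
$$\delta=P-a(\mathcal D)\le P-P^\alpha r(\mathcal D)/\zeta\le\lambda/\zeta .$$
In both cases $m\ge\Phi/(2\zeta)$. For (ms), we have $\tau_{\rm ms}\le\tau_0$, and the claim follows.

*The sum in $\tau_{\rm ind}$.* For (ind), we have $z_k\le\tau_0$, and it remains to prove
$$\sum_kz_k^2\min\{1,B^2a_k\}\le C\tau_0^2\log B. \tag{9}$$
The sum is at most $B^2\tau_0^2$, so we may assume $B^2\ge4C_*+2$.

Consider any disjoint sets $G_i$ with weights $P_i\in[C_*/B^2,1/2]$. By (8), $r(G_i)\ge\zeta P_i/2\ge\zeta/B^2$. For every $y>0$,
$$\sum_{i:\,r(G_i)\le y}P_i^2\le16y^2/\zeta^2 .$$
Indeed, if the sets in this sum form a committee, (7) gives $\Lambda y\ge\zeta/2$. If they do not, the sum is at most four times its largest term, and each $P_i\le2y/\zeta$. Now sum over dyadic ranges of $r(G_i)$ in $[\zeta/B^2,\zeta]$, and use $\sum_iP_i^2\le1$ above that range. This yields
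$$\sum_iP_i^2/r(G_i)^2\le C\tau_0^2\log B. \tag{10}$$

Applied to singletons, (10) bounds the contribution to (9) of the users with $p_k\ge C_*/B^2$.

Sort the remaining users with $a_k>0$ by decreasing $z_k$. Cut the list into consecutive sets $G_1,G_2,\dots$ with $a(G_i)\in[C_*/B^2,2C_*/B^2]$, except that the last may be lighter. Since $\delta<B^{-2}$, all sets but the last are admissible in (10). The set $G_1$ contributes at most $2C_*\tau_0^2$ to (9). The set $G_{i+1}$ contributes at most
$$2C_*\min_{k\in G_i}z_k^2\le2C_*\,p(G_i)^2/r(G_i)^2 .$$
So (10) proves (9). □

### C. From the Game to a Lower Bound

**Lemma 3.** *Assume the hypotheses of Theorem 1. There is an absolute $c>0$ such that the following holds for every algorithm and every $T$ with $T\Phi\le cL\Delta/\epsilon$. There are $C^\infty$ losses with initial gap at most $\Delta$, satisfying $(\star)$ and satisfying (1) everywhere, on which, with probability at least $3/4$, no model announced within $T$ rounds is $\epsilon$-stationary.*

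The proof is in Appendix B. If $\Phi=0$, it gives $T_\star=\infty$. If $\Phi>0$, it combines with Lemma 2 to give the lower bounds. This completes the proof of Theorem 1.

## V. Examples

We evaluate the index analytically for $p_k=1/N$ and $B\ge3$.

### A. Equal Links with an Outage Region

Let a fraction $\delta_0<B^{-2}$ of the users have $q_k=1$. Let the others, at least $K$ in number, have $q_k=q<1$. Then
$$\Psi_{\rm ind}\asymp\Psi_{\rm ms}\asymp\frac1{1-B^2\delta_0}\left(1+\frac{\min\{B,\sqrt N\}}{K(1-q)}\right).$$
For the upper estimate, select the reachable users uniformly and give them $a_k=1/N$. For the lower estimate, note that $m\le1-B^2\delta_0$ and $\min\{1,B^2a_k\}\ge\min\{N,B^2\}a_k$. When $m>0$, Hölder's inequality gives
$$\sum_ka_kz_k^2\ge\frac{(\sum_ka_k)^3}{(\sum_kr_k)^2}\ge\frac{(8/9)^3}{K^2(1-q)^2}.$$
The number of rounds thus diverges as the first power of $1/(1-B^2\delta_0)$.

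### B. A Cell with a Weak Edge

Let $1-q_k=(k/N)^2$ and $N\ge4KB^2$. Every unbiased design has $z_1\ge N$, and therefore $\tau\ge N$. In contrast,
$$\Psi_{\rm ms}\asymp1+B^3/K,\qquad\Psi_{\rm ind}\asymp1+B^2/K .$$
For the upper estimates, discard the users $k\le N/(2B^2)$ and keep $a_k=1/N$ for the rest, so that $m\ge1/2$. Take $z_k=4B^2/K$ for (ms), and $z_k=5(B^2/K)(B^2k/N)^{-2/3}$ for (ind). Then $x_k=N/(k^2z_k)$ is feasible, and summing the tails of $k^{-2}$ and $k^{-4/3}$ gives the stated orders.

For the lower estimates, the first $\lceil2N/B^2\rceil$ users must retain weight above $B^{-2}$. Their success probabilities are at most $9/B^4$, so $\max_kz_k\ge B^2/(9K)$.

This example also shows that the two smoothness classes have different complexities over unequal links.

## VI. Conclusion

The number of rounds needed for non-convex FL with packet errors is governed by the selection problem (3). The result is tight up to a constant under mean-square smoothness. Under individual smoothness, a factor $\sqrt{\log B}$ remains open. Algorithm 1 uses exact local gradients and known error rates. The converse is a high-dimensional statement, and it does not address losses whose negative curvature is much smaller than $L$.

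## Appendix A: Proof of Lemma 1

Assume $\sigma\ge1$, since otherwise there is nothing to prove. Write
$$g^t=\nabla f(w^t),\qquad V^t=\sum_ka_k\|g_k^t\|^2,\qquad b(w)=\sum_k(p_k-a_k)\nabla F_k(w).$$
Let $\mathcal G,\mathcal V,\mathcal S$ be the expected sums of $\|g^t\|^2$, $V^t$, $\|v^t\|^2$ over $0\le t<\min\{T,\sigma\}$. The event $\{t<\sigma\}$ and the vectors $d_k^t$ are determined before the selection of round $t$.

*1) Parameters.* For users with $a_k>0$, put $A_k=a_kz_k/\beta_k$ and $\beta=\min_k\beta_k$. The definitions and $z_k\le\tau$ give
$$\beta^{-1}\le24B^2\tau,\qquad A_k\le24B^2\tau^2p_k,\qquad A_k\le a_k+24z_k^2\min\{1,B^2a_k\}.$$
By the last inequality, together with (4) in case (ms),
$$\sum_kA_k\|\nabla F_k(w)-\nabla F_k(w')\|^2\le25\tau^2L^2\|w-w'\|^2. \tag{11}$$
We also have
$$\beta^{-1}\|b(w)-b(w')\|\le24\sqrt2\,\tau L\|w-w'\|. \tag{12}$$
For (ind), this holds because $b$ is $\delta L$-Lipschitz and $\delta<B^{-2}$. For (ms), $b$ is $\sqrt\delta L$-Lipschitz, and it suffices to check $\beta_k\ge1/(24\sqrt2B\tau)$. If $p_k\le2/B^2$, this follows from $z_k\le\sqrt2\tau/B$. Otherwise $a_k\ge p_k-\delta\ge p_k/2$, so $k$ is heavy and $\beta_k=a_k/z_k\ge\sqrt{p_k}/(2\tau)$.

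*2) Estimation error.* The covariance matrix $\Sigma$ of the variables $\xi_k/r_k$ has nonpositive off-diagonal entries, and $\Sigma_{kk}\le1/r_k$. For fixed vectors $y_k$, therefore,
$$\mathbb E\Big\|\sum_k\Big(\frac{\xi_k}{r_k}-1\Big)y_k\Big\|^2\le\sum_k\Sigma_{kk}\|y_k\|^2-\sum_{k\ne l}\Sigma_{kl}\|y_k\|\|y_l\|\le2\sum_k\frac{\|y_k\|^2}{r_k}. \tag{13}$$
The last step uses $\Sigma\succeq0$.

Let $e_k^{-1}=v_k^{-1}-g_k^0$ and
$$e_k^t=(1-\beta_k)e_k^{t-1}+\mathbf 1_{t<\sigma}(\xi_k^t/r_k-1)d_k^t,\qquad e^t=\sum_ka_ke_k^t .$$
For both kinds of users, $e_k^t=v_k^t-g_k^t$ when $t<\sigma$. Unroll the recursion, and use (13) and the orthogonality of martingale increments. For all deterministic $\lambda_k\in[0,1]$ and all $t\ge-1$,
$$\mathbb E\Big\|\sum_k\lambda_ka_ke_k^t\Big\|^2\le\mathcal E_t, \tag{14}$$
where
$$\mathcal E_t=2\sum_ka_kz_k\Big[(1-\beta_k)^{2(t+1)}\frac{\|g_k^0\|^2}{T_0}+\sum_{i=0}^t(1-\beta_k)^{2(t-i)}\,\mathbb E\mathbf 1_{i<\sigma}\|d_k^i\|^2\Big].$$
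Consequently,
$$\mathcal E:=\sum_{t=-1}^{T-1}\mathcal E_t\le2\sum_kA_k\Big[\frac{\|g_k^0\|^2}{T_0}+\sum_{t=0}^{T-1}\mathbb E\mathbf 1_{t<\sigma}\|d_k^t\|^2\Big]. \tag{15}$$

Put $h_k^t=g_k^t-g_k^{t-1}$. For a light user,
$$\|d_k^t\|^2\le2\beta_k^2\|g_k^t\|^2+2\|h_k^t\|^2,\qquad A_k\beta_k^2\le a_k/(24B^2).$$
For a heavy user and $t<\sigma$, the error $e_k^t$ equals $(1/r_k-1)h_k^t$ after a delivery and $e_k^{t-1}-h_k^t$ otherwise. By Young's inequality, its conditional second moment is at most
$$(1-r_k/2)\|e_k^{t-1}\|^2+(3/r_k)\|h_k^t\|^2 .$$
Sum this recursion, using $\mathbf 1_{t+1<\sigma}\le\mathbf 1_{t<\sigma}$ and $\mathbb E\|e_k^{-1}\|^2\le\|g_k^0\|^2/(r_kT_0)$. Since $d_k^t=h_k^t-r_ke_k^{t-1}$, we obtain
$$\sum_{t<T}\mathbb E\mathbf 1_{t<\sigma}\|d_k^t\|^2\le\frac{4\|g_k^0\|^2}{T_0}+14\sum_{t<T}\mathbb E\mathbf 1_{t<\sigma}\|h_k^t\|^2 .$$
Finally, (1) and $\|g^0\|^2\le2L\Delta$ give $\sum_kA_k\|g_k^0\|^2\le48B^4\tau^2L\Delta$. Substituting these bounds and (11) into (15) yields
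$$\mathcal E\le480\tau L\Delta+700(\tau L\eta)^2\mathcal S+\frac{\mathcal V}{6B^2}. \tag{16}$$

*3) Descent.* For $t<\sigma$, let $b^t=b(w^t)$. Cauchy–Schwarz and (1) give $\|b^t\|^2\le\delta(B^2\|g^t\|^2-V^t)$. As $V^t\le B^2\|g^t\|^2$,
$$\|b^t\|^2-\|g^t\|^2\le-m\|g^t\|^2-\delta V^t\le-\frac m2\|g^t\|^2-\frac{V^t}{2B^2}.$$
We have $g^t-v^t=b^t-e^t$ and $L\eta\le1/2$. Smoothness of $f$ therefore gives
$$\frac2\eta\big(f(w^{t+1})-f(w^t)\big)\le-\frac m2\|g^t\|^2-\frac{V^t}{2B^2}-\frac12\|v^t\|^2+\|e^t\|^2-2\langle b^t,e^t\rangle. \tag{17}$$

*4) The cross term.* A direct use of Young's inequality would lose further powers of $m$. Instead, we use that the error is centered and that the bias moves slowly.

If $\sigma<\infty$, let $w'$ be the first $\epsilon$-stationary point on the segment from $w^{\sigma-1}$ to $w^\sigma$. By continuity, (1) holds at $w'$, so $\|b(w')\|^2\le\epsilon$. Define $b^t=(1-\beta)^{t-\sigma}b(w')$ for $t\ge\sigma$. Then each $b^t$ is determined before round $t$, and
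$$\sum_{t\ge\sigma}\|b^t\|^2\le\epsilon/\beta,\qquad\sum_{t>\sigma}\|b^t-b^{t-1}\|^2\le\beta\epsilon .$$
Since $b^0$ is deterministic and $\mathbb Ee^t=0$, conditioning on the history before round $i$ gives
$$\sum_{t=0}^{T-1}\mathbb E\langle b^t,e^t\rangle=\sum_{i=1}^{T-1}\mathbb E\Big\langle b^i-b^{i-1},\ \sum_ka_ke_k^{i-1}\sum_{t=i}^{T-1}(1-\beta_k)^{t-i+1}\Big\rangle .$$
Each innermost sum is deterministic and lies in $[0,1/\beta]$. By (14), Young's inequality and (12), twice the absolute value of this expression is at most
$$1152(\tau L\eta)^2\mathcal S+\epsilon/\beta+\mathcal E .$$
Removing the terms with $t\ge\sigma$ costs at most another $\epsilon/\beta+\mathcal E$.

Summing (17) now gives
$$\frac m2\mathcal G\le\frac{2\Delta}\eta-\frac{\mathcal V}{2B^2}-\frac{\mathcal S}2+3\mathcal E+1152(\tau L\eta)^2\mathcal S+\frac{2\epsilon}\beta .$$
Insert (16). The terms in $\mathcal V$ cancel, and the coefficient of $\mathcal S$ is $3252/10^4-1/2<0$. Hence $m\mathcal G/2\le1640\tau L\Delta+48B^2\tau\epsilon$, which is (5). If (1) holds at every iterate, the same proof applies without stopping. □

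## Appendix B: Proof of Lemma 3

The construction draws on chains of hidden directions [17], [18], direct sums of chains [10], [12], and the alternation of links between machines [19]. Committees use the idea of [13] that a hidden direction can be spread over many components. The additional difficulty here is to satisfy (1) with exactly the constant $B$, since any loss in $B$ could change the margin by an unbounded factor.

Below, $C$ denotes absolute constants, independent of all dimensions and chain lengths.

### 1) One chain

Fix $C^\infty$ functions on $[0,\infty)$ as follows.

- $\psi(\varrho)=\varrho^2$ on $[0,1/4]$, $\psi'>0$ on $(0,1/2)$, and $\psi=1$ on $[1/2,\infty)$.
- $\phi_1$ is nonincreasing, equals $1$ on $[0,1/32]$, and equals $0$ on $[1/16,\infty)$.
- $\phi_2$ is nondecreasing, equals $0$ on $[0,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\phi_3$ is nonincreasing, equals $1$ on $[0,3]$, and equals $0$ on $[4,\infty)$.
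- $U_0=0$ on $[0,2]$, $0\le U_0'\le1$, and $U_0'=1$ on $[3,\infty)$.

Let $y=(y_1,\dots,y_J)$ consist of vector blocks. Let $u_s$ be a unit vector in block $s$, and put $\varrho_s=\|y_s-u_s\|$. Define cutoffs and *links* by
$$\Gamma_s=\phi_1\Big(\sum_{l<s}\psi(\varrho_l)\Big)\phi_2(\varrho_s)\phi_3(\|y_s\|),\qquad n_s=\Gamma_s\varrho_s^2,\qquad n=\sum_sn_s .$$
For a large absolute constant $\kappa\ge1$, set
$$h=\kappa\sum_s\big[\psi(\varrho_s)+U_0(\|y_s\|)\big]+n .$$
Let $\pi_s$ and $\nu_s$ be the gradients of $h-n$ and of $n$ in block $s$.

Call the chain *unfinished* at $y$ if some $\varrho_s>1/4$, and let $s_*$ be the first such index. Every $\Gamma_s$ with $s\ne s_*$ vanishes at $y$ with all its derivatives. This is due to $\phi_2$ for $s<s_*$ and to $\phi_1$ for $s>s_*$. If the chain is finished, all $\Gamma_s$ vanish in this way. On the support of $\Gamma_s$, the argument of $\phi_1$ equals $\sum_{l<s}\varrho_l^2\le1/16$. Hence $n$, $\nabla n$ and $\nabla^2n$ are bounded by an absolute constant that does not depend on $\kappa$.

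For $\kappa$ large, every block satisfies
$$\langle\pi_s,\nu_s\rangle\ge0\qquad\text{or}\qquad\|\nu_s\|\le\|\pi_s\|/8. \tag{18}$$
To see this, consider the three cases in which $\nu_s$ may be nonzero.

- If $s<s_*$, then $\pi_s=2\kappa(y_s-u_s)$ and $\|\nu_s\|\le C\varrho_s$.
- If $s=s_*$ and $\|y_s\|>3$, then $\|\pi_s\|=\kappa$ and $\|\nu_s\|\le C$.
- If $s=s_*$ and $\|y_s\|\le3$, then $\nu_s$ is a nonnegative multiple of $y_s-u_s$. The vector $\pi_s$ is a nonnegative multiple of $y_s-u_s$ or, when $\|y_s\|\ge2$, of $y_s$. Their inner product is nonnegative.

Fix such a $\kappa$. There are absolute constants $0<c_1\le C_1$ such that, at every unfinished point,
$$\|\nabla h\|^2\ge c_1,\qquad\sum_s\|\nu_s\|\,\|\pi_s+\nu_s\|\le C_1. \tag{19}$$
For the first bound, if $\sum_{s<s_*}\varrho_s^2\ge1/32$, the blocks before $s_*$ suffice. If $\|y_{s_*}\|>3$, block $s_*$ has gradient norm at least $7\kappa/8$. Otherwise $\phi_1=\phi_3=1$, and the squared gradient norm in block $s_*$ is at least
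$$\psi'(\varrho)^2+\big((\varrho^2\phi_2(\varrho))'\big)^2,\qquad\varrho=\varrho_{s_*}\in[1/4,4].$$
This function is continuous and positive on that interval. For the second bound, $\nabla n\neq0$ implies $\sum_{s\le s_*}\|\pi_s\|^2\le C$, and Cauchy–Schwarz applies.

### 2) Sharing a chain among users

The vectors $e$ below, called *secrets*, are independent and uniform on the unit sphere of $\mathbb R^D$.

For a group test $G$, each block is $\mathbb R^D$ and $u_s=e_s$. Let $O_s=G$ for odd $s$, and let $O_s$ be the complement of $G$ for even $s$. User $k$ receives
$$n^k=\sum_s\frac{\mathbf 1_{k\in O_s}}{p(O_s)}\,n_s .$$

For a committee, each block has one sub-block $\mathbb R^D$ for each set $G_i$. Put
$$u_s=(\sqrt{\omega_i}\,e_{s,i})_i,\qquad u_s^k=\Big(\frac{\mathbf 1_{k\in G_i}}{P_i}\sqrt{\omega_i}\,e_{s,i}\Big)_i,$$
$$n^k=\sum_s\Gamma_s\big(\|y_s\|^2-2\langle y_s,u_s^k\rangle+1\big).$$
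Here $\sum_kp_ku_s^k=u_s$ and $\|u_s^k\|\le\Lambda$. Moreover,
$$\sum_kp_k\|u_s^k-u_s\|^2\le\sum_i\omega_i/P_i\le B^2/C_*. \tag{20}$$

For both kinds of tests, $\sum_kp_kn^k=n$. Only one link is active at any point, so $|n^k|$ and $\|\nabla n^k\|$ are at most $CB^2$. For the same reason, $\|\nabla^2n^k\|\le C\Lambda$ for every $k$ in case (ind), and $\sum_kp_k\|\nabla^2n^k\|^2\le C\Lambda^2$ in case (ms).

### 3) The losses

Let $\theta$ attain the minimum in (6), and keep only the tests with $\theta_j>0$. Give each its own chain, on separate coordinates $w_j=\ell_jy_j$. For $L'=L/C_2$, with $C_2$ a large absolute constant, set
$$\epsilon_j=\frac{2\epsilon\theta_j}{c_1}\times\begin{cases}1,&Q_j>B^2,\\2C_1/c_1,&Q_j\le B^2,\end{cases}\qquad\ell_j=\frac{\sqrt{\epsilon_j}\Lambda_j}{L'},\qquad E_j=\frac{\epsilon_j\Lambda_j}{L'}.$$
Thus $E_j/\ell_j=\sqrt{\epsilon_j}$ and $E_j/\ell_j^2=L'/\Lambda_j$. Choose $J\ge2T+2$ with $JE_j\ge\Delta$ for all $j$. Define
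$$S=\kappa\sum_{j,s}E_j\big(1-\psi(\varrho_{j,s})\big),\qquad U=\kappa\sum_{j,s}E_jU_0(\|y_{j,s}\|),$$
$$M_k=\sum_jE_jn_j^k(y_j),\qquad M=\sum_kp_kM_k\ge0 .$$
Let $\varphi$ be smooth and nondecreasing, with $\varphi(t)=t$ on $[0,1/4]$ and $\varphi=1/2$ on $[1,\infty)$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1/8]$ and $\chi=0$ on $[1/4,\infty)$. The losses are
$$f=U-\Delta\varphi(S/\Delta)+M,\qquad F_k=f+\chi(S/\Delta)(M_k-M). \tag{21}$$
If $S<\Delta/4$, all chains are unfinished, and $f$ locally equals $\sum_jE_jh_j$ up to a constant. By (19),
$$S(w)<\Delta/4\quad\Longrightarrow\quad\|\nabla f(w)\|^2\ge c_1\sum_j\epsilon_j\ge2\epsilon. \tag{22}$$

*Initial gap.* We have $|M_k|\le CB^4\epsilon/L'$ and $\|\nabla M_k\|\le CB^2\sqrt\epsilon$. If $c_0$ is small in terms of $C_2$, then
$$|M_k|\le\frac{\Delta}{8(1+\sup|\chi'|)},\qquad\|\nabla M_k\|\le\sqrt{L'\Delta}. \tag{23}$$
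The same bounds hold for $M$. Hence $f(0)=M(0)\le\Delta/2$, while $f\ge-\Delta/2$.

*Smoothness.* The Hessians of $S$, $U$ and $M$ are block diagonal over chains and have norm at most $CL'$. As $S\ge0$, it follows that $\|\nabla S\|^2\le CL'S$. By step 2, for every vector $v$, the quantity $\|\nabla^2M_kv\|$ is at most $CL'\|v\|$. This holds for each $k$ in case (ind), and in root mean square in case (ms).

All terms of $\nabla^2F_k$ that contain a derivative of $\varphi$ or $\chi$ are supported on $S\le\Delta$. By (23), they have norm at most $CL'$. These constants do not depend on $C_2$. Taking $C_2$ large and integrating along segments proves $(\star)$.

### 4) Dissimilarity

If $S\ge\Delta/4$, all local gradients equal $\nabla f$. Suppose that $S<\Delta/4$. In a block of chain $j$,
$$\nabla f=\sqrt{\epsilon_j}\,(\pi+\nu),\qquad\nabla F_k=\sqrt{\epsilon_j}\,\big(X_k\pi+\nu+\chi\cdot(\nu^k-\nu)\big),$$
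where $\nu^k$ is the block gradient of $n^k$. Here $X_k=1-\chi'\cdot(M_k-M)/\Delta$ if $\varrho<1/2$, and $X_k=1$ otherwise. By (23), $|X_k|\le5/4$.

Write $\|\cdot\|_p$ for the root mean square over $k$ with weights $p_k$. For scalars $Y_k$ and $R\ge2$,
$$\|Y\|_p\le R\quad\Longrightarrow\quad\|X\pi+Y\nu\|_p\le R\|\pi+\nu\|. \tag{24}$$
In the first case of (18), expand the square and use Cauchy–Schwarz. In the second, use $5/4+R/8\le7R/8$. In both cases, we also have $\|\nu\|\le\|\pi+\nu\|$.

Let $W_j=\sum_kp_k\|\nabla_{w_j}F_k\|^2-B^2\|\nabla_{w_j}f\|^2$. For a group test, $\nu+\chi\cdot(\nu^k-\nu)=Y_k\nu$ with $\|Y\|_p\le\sqrt{Q_j}$. There are three cases.

*Group test with $Q_j\le B^2$.* Apply (24) with $R^2=\max\{Q_j,4\}$. Since $B^2\ge9$, (19) gives
$$W_j\le-\tfrac{c_1}2(B^2-Q_j)\epsilon_j. \tag{25}$$

*Group test with $Q_j>B^2$.* Split off the fraction $B/\sqrt{Q_j}$ of $Y$ and apply (24) with $R=B$. This gives
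$$\|X\pi+Y\nu\|_p\le B\|\pi+\nu\|+(\sqrt{Q_j}-B)\|\nu\| .$$
The square of the right side exceeds $B^2\|\pi+\nu\|^2$ by at most $(Q_j-B^2)\|\nu\|\|\pi+\nu\|$. By (19),
$$W_j\le C_1(Q_j-B^2)\epsilon_j .$$

*Committee test.* By (24) with $Y=1$ and $R=2$, and by (20),
$$\sum_kp_k\|\nabla_{w_j}F_k\|^2\le\epsilon_j\big(8\|\nabla h_j\|^2+CB^2/C_*\big).$$
A committee exists only if $B^2\ge C_*$. Fix $C_*\ge\max\{32,4C/c_1\}$, with $C$ as in this display. Then the right side is at most $\epsilon_jB^2\|\nabla h_j\|^2/2$, and (25) holds again.

By the choice of $\epsilon_j$, the three cases combine to give
$$\sum_jW_j\le\frac{2C_1\epsilon}{c_1}\sum_j\theta_j(Q_j-B^2)\le0 .$$
This proves (1) at every point.

### 5) Progress of an algorithm

We track which secrets each party *holds*. Every party, including the BS, holds all *released* secrets. Chain $j$ has a counter $I_j$, initially zero, and all secrets in its first $I_j$ blocks are released.

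- In a group chain, the users in $G$ also hold the secret of block $I_j+1$. After any round with a delivery from $G$, the counter increases by two.
- In a committee chain, the users in $G_i$ also hold $e_{I_j+1,i}$. A delivery from $G_i$ releases this secret. If, at the end of a round, the released secrets of that block have total $\omega$-weight at least $1/4$, the counter increases by one.

The held sets only grow, and they depend only on the history of deliveries. A delivery from a user releases everything that the user held during that round.

Call a point *safe* for a party if $|\langle y,e\rangle|\le\|y\|/2$ for every secret $e$ that the party does not hold. Here $y$ is the corresponding block or sub-block of the point. This inequality implies $\|y-\sqrt\omega e\|^2\ge3\omega/4$, where $\omega=1$ in a group chain. In any block that a party does not hold completely, the missing weight exceeds $1/2$. At a safe point, such a block therefore has $\varrho^2\ge3/8>1/4$.

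It follows that, near a point that is safe for user $k$, we have $\psi=\phi_2=1$ in all these blocks. In each chain, all links after the first such block vanish. In a group chain, user $k$ does not own the link of that first block, by parity. In a committee chain, that link enters $n^k$ only through earlier blocks and $u_s^k$, which the user holds.

Make these substitutions in $U-S+M_k$, and call the resulting function $\tilde F_k$. It depends only on secrets held by user $k$. Near any safe point,
$$S\le Z:=\kappa\sum_jE_j(I_j+1).$$
If $Z<\Delta/8$, then (21) shows that $F_k=\tilde F_k$ near every point that is safe for user $k$.

Consider the *simulated run*, in which all queries are answered with the current $\tilde F_k$. We bound the probabilities of two events in this run.

*An unsafe point.* Fix one secret $e$, and condition on the other secrets, the random seeds and the channel variables. By induction over rounds, until $e$ is released, the state of every party that does not hold $e$ is independent of its value. Indeed, that party's own oracle answers do not involve $e$, and no packet from a holder has yet reached the BS. The selections and deliveries up to the release are likewise independent of $e$.

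For a fixed $y\neq0$, Chebyshev's inequality gives $\Pr(|\langle y,e\rangle|>\|y\|/2)\le4/D$. The numbers of secrets, queries and announced models are bounded independently of $D$. For large $D$, all queries and models are therefore safe with probability at least $7/8$.

*Fast progress.* Let $\bar x_k$ be the expected fraction of the $T$ rounds in which user $k$ is selected. Then $\bar x\in\mathcal X$, and user $k$ delivers $T\bar x_k(1-q_k)$ packets in expectation. The counter rules give $\mathbb EI_j\le4TR_j(\bar x)$ after round $T$. By (6),
$$\mathbb EZ\le\frac{C\epsilon}L\sum_j\theta_j\Lambda_j\big(TR_j(\bar x)+1\big)\le\frac{C\epsilon}L\,(T\Phi+2B^2).$$
For small $c$ and $c_0$, this is at most $\Delta/64$. Hence $Z<\Delta/8$ throughout the run with probability at least $7/8$.

With probability at least $3/4$, all points are safe and $Z<\Delta/8$. On this event, induction over the queries shows that the real and simulated runs coincide. By (22), no announced model is $\epsilon$-stationary. Averaging over the secrets yields one fixed choice of losses with the same guarantee. □
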